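# Extortion under Risk: Zero-Determinant Strategies for Risk-Sensitive Players in Noisy Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-determinant (ZD) strategies let one player of a repeated game pin the opponent's expected payoff or extort a share of it, and both powers are known to survive moderate perception errors. Errors also turn every payoff into a lottery. We ask which powers remain when the players care about this risk and rank long-run total payoffs by exponential utility. For every finite game in which the controlling player's signals have full support, we determine exactly which certainty equivalents he can pin with strategies of any memory. They form an interval, one end of which is given by a relative entropy minimization. In the prisoner's dilemma with equal gains from switching and nonnegatively correlated errors, the interval has a closed form. It depends on the correlation between the errors, which drops out of the risk-neutral ZD equations. In the noisy prisoner's dilemma, a single strategy can pin all sufficiently mild risk attitudes at once, although no finite automaton can. Extortion is more fragile. If either player is risk-sensitive, the extortion factor must equal the ratio of the two risk coefficients. Under an explicit condition, which covers independent errors with equal gains from switching, no linear relation with positive slope can be enforced at all.

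## I. Introduction

Repeated games describe how self-interested agents treat each other over time, and Press and Dyson showed that one agent can hold surprising power in them [1]. With a zero-determinant (ZD) strategy, a player of the iterated prisoner's dilemma enforces a linear relation between the two expected payoffs. He can pin the opponent's payoff to a constant, as Boerlijst, Nowak and Sigmund had observed [2], or he can extort her by claiming a fixed multiple of every gain she makes.

Hao, Rong and Zhou carried this theory to games in which each player sees only a noisy private signal of the other's action [3]. They found that pinning and a weak form of extortion persist. Mamiya and Ichinose classified the memory-one strategies that enforce linear relations in this model [4]. Pinning is also the mechanism behind the belief-free equilibria of Piccione and of Ely and Välimäki [5,6]. For perfect monitoring, McAvoy and Hauert treated general action spaces [7], and Dimou and McAvoy characterized the constraints on discounted expectations that strategies of any memory can enforce [8]. The closest work beyond mean payoffs is Ueda's. He controls moments of one-round payoffs and expectations in ensembles biased over a fixed number of rounds [9]. His feedback strategies keep a cumulative quantity bounded along every path when play is perfectly observed [10].

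One feature of the noisy model has, to our knowledge, not been examined. In Ref. [3] a player's realized payoff depends on her own private signal, so the ZD player never learns what she has earned. He controls its mean by reacting to unreliable signals, and these reactions expose her to further risk. Can he still pin or extort an opponent who cares about that risk?

We study this question for the standard long-run risk-sensitive criterion [11]. A ZD construction still works, with a Perron eigenvalue in place of the stationary payoff (Sec. III). We then find all the values that any strategy can pin, and show that the opponent's risk attitude need not be known if it is mild (Sec. IV). Finally, we show that risk sensitivity leaves at most one extortion factor, and that noise satisfying an explicit condition removes this one too (Sec. V).

## II. Noisy Repeated Game with Risk-Sensitive Players

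We use the game of Ref. [3]. In each round player X chooses $a\in\{C,D\}$ and player Y chooses $y\in\{C,D\}$. Then X privately receives a signal $\omega\in\{g,b\}$ about $y$, and Y receives a signal $\omega'$ about $a$. A correct signal is $g$ after $C$ and $b$ after $D$.

Both signals are correct with probability $\tau$, each one alone is wrong with probability $\varepsilon$, and both are wrong with probability $r$. Here $\tau+2\varepsilon+r=1$ and $\tau>\varepsilon>r>0$. We write $\pi(\omega,\omega'|a,y)$ for this distribution and $\delta=\varepsilon+r<1/2$ for each player's error rate. The two errors have covariance $\tau r-\varepsilon^2$.

The realized payoffs are $u_X=u(a,\omega)$ and $u_Y=u(y,\omega')$, where
$$u(C,g)=1,\quad u(C,b)=-L,\quad u(D,g)=1+G,\quad u(D,b)=0,$$
and $L,G>0$. The case $L=G$ is called equal gains from switching. Let $R_E,S_E,T_E,P_E$ be X's expected payoffs at $CC,CD,DC,DD$. We assume $R_E>P_E$, so that $T_E>R_E>P_E>S_E$. A strategy may be any randomized function of the player's own past actions and signals.

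Let $U_i(n)$ be player $i$'s total realized payoff over $n$ rounds. Player $i$ has a risk coefficient $\theta_i$, and his or her *score* is the certainty equivalent per round,
$$s_i(n)=\frac{\ln Z_i(n)}{\theta_i n},\qquad Z_i(n)=\mathbb E\,e^{\theta_iU_i(n)}. \tag{1}$$
Negative $\theta_i$ means risk aversion and positive $\theta_i$ means risk seeking. For $\theta_i=0$ the score is the mean payoff per round. We say that X *enforces* $\alpha s_X+\beta s_Y+\gamma=0$ if
$$\alpha s_X(n)+\beta s_Y(n)+\gamma\to0 \tag{2}$$
uniformly over the strategies of Y. He *pins* Y at $v$ if he enforces $s_Y=v$.

Uniformity is automatic when the risk coefficients involved are nonzero. Suppose opponents $Y_k$ violate the relation by a fixed amount at horizons $n_k$, chosen so that $n_{k-1}/n_k\to0$. Let Y follow $Y_k$ in rounds $n_{k-1}<t\le n_k$, starting from a fictitious past obtained by running $Y_k$ on fair-coin signals. Since $\pi\ge r$, the joint law of X's past and this fictitious past is within a factor $e^{O(n_{k-1})}$ of the law under $Y_k$. The scores at $n_k$ change by $o(1)$, so this single opponent violates the relation.

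Below, $c$ and $M$ denote positive constants that may change from line to line and depend on neither $n$ nor the opponent. An *i.i.d. opponent* uses the same mixed action, also written $y$, independently in every round.

## III. ZD Strategies under Risk

Let $\theta=\theta_Y\neq0$. Weighting each outcome by Y's utility factor gives the kernel
$$k_a(y,\omega)=\sum_{\omega'}\pi(\omega,\omega'|a,y)\,e^{\theta u_Y}. \tag{3}$$
For each action $a$, consider the two equations
$$\sum_\omega k_a(y,\omega)\,w_a(\omega)=1,\qquad y=C,D. \tag{4}$$
Put $\lambda=e^{\theta v}$. Suppose that Eq. (4) has positive solutions $w_C,w_D$, and that
$$\theta\,[\lambda w_C(\omega)-1]\le0\le\theta\,[\lambda w_D(\omega)-1]\quad\text{for both }\omega. \tag{5}$$
Set $h_D=1$ and $h_C=h$, with $h$ large if $\theta>0$ and $h>0$ small if $\theta<0$. Then $\lambda w_a(\omega)h_a$ lies between $1$ and $h$, so
$$p(a,\omega)=\frac{\lambda w_a(\omega)h_a-1}{h-1} \tag{6}$$
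is a probability. Let X cooperate with this probability after the private outcome $(a,\omega)$. By Eq. (4),
$$\mathbb E\big[e^{\theta u_Y}h_{a_{t+1}}\,\big|\,\text{past},a_t,y_t\big]=\lambda h_{a_t}. \tag{7}$$
Thus $\lambda^{-t}e^{\theta U_Y(t)}h_{a_{t+1}}$ is a martingale against every opponent, and
$$|s_Y(n)-v|\le\frac{|\ln h|}{|\theta|\,n}.$$

This memory-one strategy is a ZD strategy in a literal sense. Against a memory-one opponent, let $\mathbf M_\theta$ be the transition matrix on $\{CC,CD,DC,DD\}$, with each signal profile weighted by $e^{\theta u_Y}$. Equation (7) says that $(h,h,1,1)$ is a positive eigenvector, so X alone ensures $\det(\mathbf M_\theta-\lambda\mathbf I)=0$. If both players use such strategies, no deviation gains more than $O(1/n)$. This is a risk-sensitive counterpart of the equilibria of Refs. [5,6].

At $\theta=0$ the matrix $k_a$ is invertible and $w_a=1$. For small $\theta$ we therefore have $w_a(\omega)=1-\theta\tilde u(a,\omega)+O(\theta^2)$, where $\tilde u$ is X's unbiased estimate of Y's payoff. Condition (5) then holds for small $|\theta|$ whenever $\max\tilde u(D,\cdot)<v<\min\tilde u(C,\cdot)$. This is the interior of the pinning range of Ref. [3].

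## IV. Pinning under Risk

### The exact pinning range

We now allow all strategies. Until the end of the proof of Theorem 1, the action and signal sets may be any finite sets, provided each signal of X has positive probability at each action profile. The payoff $u_Y$ in Eq. (3) may be any real function of the actions and signals of the round. We write $U_t$ for its running total and $Z(n)=\mathbb Ee^{\theta U_n}$. The kernel is extended linearly to mixed $y$.

Call a function $w(a,\omega)\ge0$ a *balanced weight* if
$$\sum_{a,\omega}k_a(y,\omega)\,w(a,\omega)=1\quad\text{for all }y. \tag{8}$$
For a balanced weight $w$ and a mixed action $x$ of X, let
$$J(w,x;y)=\sum_{a,\omega}k_a(y,\omega)\,w(a,\omega)\ln\frac{w(a,\omega)}{x(a)}.$$
A term is $0$ if $w=0$, and $+\infty$ if $w>0=x(a)$. Define
$$\lambda_-=\min_x\max_y\sum_{a,\omega}x(a)k_a(y,\omega),\qquad \ln\lambda_+=-\min_{w,x}\max_yJ(w,x;y), \tag{9}$$
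with $\lambda_+=0$ if there is no balanced weight.

**Theorem 1.** *Let $\theta\ne0$. Player X can pin the score at $v$ if and only if*
$$\lambda_-\le e^{\theta v}\le\lambda_+.$$
*The condition remains necessary if the score need only converge to $v$ against each i.i.d. opponent, along one sequence of horizons, with X's strategy depending on the horizon.*

The construction uses a device that resembles the "Russian roulette" of Monte Carlo simulation. Take two strategies $\sigma,\sigma_0$ of X, and functions $W_t\ge0$ of his private history with $W_0=1$. Put $\varphi_t=\min_{j\le t}W_j$. In the *switching strategy*, X privately draws $\xi$ uniformly from $(0,1)$ and follows $\sigma$ in round $t$ as long as $\xi\le\varphi_{t-1}$. When this first fails, he starts $\sigma_0$ afresh and keeps to it.

**Lemma 1.** *Suppose that $\mathbb E_\sigma[e^{\theta U_t}W_t]\le M\lambda^t$ and $\mathbb E_{\sigma_0}e^{\theta U_t}\le M\lambda^t$ for all $t$ and all opponents. Then the switching strategy satisfies*
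$$\mathbb E_\sigma[e^{\theta U_n}\varphi_n]\le Z(n)\le M'n\lambda^n$$
*for a constant $M'$ and all opponents.*

*Proof.* The left side is the contribution of the event $\xi\le\varphi_n$. For the right side, split according to the last round $t\le n$ in which $\sigma$ is used. Given the whole past, the rounds after $t$ contribute at most $M\lambda^{n-t}$. Round $t$ contributes a bounded factor. The earlier rounds contribute at most $\mathbb E_\sigma[e^{\theta U_{t-1}}\varphi_{t-1}]\le M\lambda^{t-1}$. Now sum over $t$. ∎

We also use the fact that a supermartingale $N_t$ with bounded increments satisfies
$$\mathbb E\max_{j\le n}(N_n-N_j)\le M\sqrt n. \tag{10}$$
This follows by discarding its decreasing predictable part and applying Doob's $L^2$ inequality.

*Proof of Theorem 1.* Put $\lambda=e^{\theta v}$.

*Sufficiency.* Let $\sigma_0$ repeat independently a mixed action attaining $\lambda_-$. Then $\mathbb E_{\sigma_0}e^{\theta U_t}\le\lambda^t$. Let $(w,x)$ attain $\lambda_+$, let $\sigma$ repeat $x$ independently, and set
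$$W_t=\prod_{j\le t}\frac{\lambda\,w(a_j,\omega_j)}{x(a_j)}.$$
Since $J$ is finite, $w(a,\cdot)$ vanishes wherever $x(a)$ does. By Eq. (8), $\lambda^{-t}e^{\theta U_t}W_t$ is then a martingale of mean one under $\sigma$. Lemma 1 gives $Z(n)\le Mn\lambda^n$.

Let $Q$ be the law whose density is this martingale. Under $Q$, given the past and $y_t$, the pair $(a_t,\omega_t)$ has distribution $k_a(y_t,\omega)w(a,\omega)$. Hence $\ln W_t$ has bounded increments and drift $\ln\lambda+J(w,x;y_t)\le0$. Lemma 1, Jensen's inequality and Eq. (10) give
$$Z(n)\ge\lambda^n\,\mathbb E_Q\frac{\varphi_n}{W_n}\ge\lambda^n\exp\Big[-\mathbb E_Q\max_{j\le n}(\ln W_n-\ln W_j)\Big]\ge\lambda^ne^{-M\sqrt n}.$$
The score is therefore $v+O(n^{-1/2})$ against every opponent.

*Necessity.* By von Neumann's minimax theorem, some mixed $y$ has $\sum_\omega k_a(y,\omega)\ge\lambda_-$ for all $a$. Against this i.i.d. opponent $Z(n)\ge\lambda_-^n$, so $\lambda\ge\lambda_-$.

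For the other bound, group X's private histories by their *type* $\nu$, the empirical distribution of $(a_t,\omega_t)$ [12]. For each history, multiply the probabilities that X's strategy gives to his own actions along it. Let $N(\nu)$ be the sum of these products over histories of type $\nu$. Against an i.i.d. opponent $y$,
$$Z(n)=\sum_\nu N(\nu)\,e^{n\Phi_\nu(y)},\qquad \Phi_\nu(y)=\sum_{a,\omega}\nu(a,\omega)\ln k_a(y,\omega). \tag{11}$$
Let $H_\nu$ be the conditional entropy of $\omega$ given $a$ under $\nu$. If X were fed artificial signals drawn from $\nu(\omega|a)$, the type $\nu$ would have probability $N(\nu)e^{-nH_\nu}$. Hence $N(\nu)\le e^{nH_\nu}$.

Fix a fully mixed $y$, and let $\nu_n$ give the largest term in Eq. (11). There are polynomially many types, so this term is $\lambda^ne^{o(n)}$. Against any other $y'$, the term of $\nu_n$ is at most $\lambda^ne^{o(n)}$. A limit point $\nu$ of $\nu_n$ therefore satisfies
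$$\Phi_\nu(y')\le\Phi_\nu(y)\ \text{ for all mixed }y',\qquad \ln\lambda\le H_\nu+\Phi_\nu(y).$$
Since $y$ is an interior maximum, the derivative of $\Phi_\nu$ toward each pure action $y'$ vanishes:
$$\sum_{a,\omega}\nu(a,\omega)\frac{k_a(y',\omega)}{k_a(y,\omega)}=1.$$
Thus $w(a,\omega)=\nu(a,\omega)/k_a(y,\omega)$ is balanced. With $x$ the action marginal of $\nu$,
$$J(w,x;y)=-H_\nu-\Phi_\nu(y)\le-\ln\lambda.$$

It remains to make $(w,x)$ independent of $y$. Each quantity $w\ln(w/x)$ is at least $-1/e$, and the kernel lies between two positive constants. So all the pairs just found lie in one set of the form $\{w\text{ balanced},\ w\ln(w/x)\le M\text{ for all }a,\omega\}$. This set is compact and convex. On it, $J$ is finite, convex and lower semicontinuous in $(w,x)$, and affine in $y$. Sion's minimax theorem [13] lets us exchange the minimum over this set with the supremum over fully mixed $y$. Hence $\lambda\le\lambda_+$. ∎

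### A closed form

We return to the prisoner's dilemma and take $L=G$. The one-round certainty equivalents of mutual cooperation and mutual defection are
$$R_\theta=\tfrac1\theta\ln\big[(1-\delta)e^{\theta}+\delta e^{-\theta L}\big],\qquad P_\theta=\tfrac1\theta\ln\big[1-\delta+\delta e^{\theta(1+L)}\big].$$
Define
$$d(z)=\frac{\varepsilon z+r}{(1-\delta)z+\delta},\qquad d=d\big(e^{|\theta|(1+L)}\big),\qquad q=d\,\frac{(1-d)e^{-|\theta|L}-d}{1-2d}.$$
For $q\ge0$, let
$$K=q\ln\frac qd+(1-q)\ln\frac{1-q}{1-d}.$$

**Corollary 1.** *Let $L=G$, $\tau r\ge\varepsilon^2$ and $\theta\neq0$. If $q<0$, no score can be pinned. Otherwise X can pin Y at $v$ exactly when*
$$P_\theta+\frac K{|\theta|}\le v\le R_\theta\quad(\theta<0),\qquad\quad P_\theta\le v\le R_\theta-\frac K\theta\quad(\theta>0). \tag{12}$$

*Proof.* Put $z=e^{\theta(1+L)}$. Since $u_Y=(1+L)\mathbf 1_{\omega'=g}-L\mathbf 1_{y=C}$, the kernel factorizes as
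$$k_a(y,\omega)=m_a\,e^{-\theta L\mathbf 1_{y=C}}\times\begin{cases}1-d_a&\text{if }\omega\text{ reports }y\text{ correctly},\\ d_a&\text{otherwise}.\end{cases}$$
Here $m_C=(1-\delta)z+\delta$, $m_D=1-\delta+\delta z$, $d_C=d(z)$ and $d_D=d(1/z)$.

The derivative of $d(\cdot)$ has the sign of $\varepsilon^2-\tau r$, and $d(0)=r/\delta<1/2$. So the action $a^*$ with the larger $m_a$ has an error rate, namely $d$, no larger than that of the other action $a^\circ$. We have $a^*=C$ for $\theta>0$ and $a^*=D$ for $\theta<0$. It follows that $k_{a^\circ}=\rho\,k_{a^*}\Gamma$, where $\rho<1$ and $\Gamma$ is a stochastic matrix that flips the signal at random.

Given $(w,x)$, replace $x$ by $a^*$, and replace $w$ by the weight supported on $a^*$ with values
$$w(a^*,\omega)+\rho\sum_{\tilde\omega}\Gamma(\omega,\tilde\omega)\,w(a^\circ,\tilde\omega).$$
This weight is balanced. Apply the log-sum inequality with denominators $x(a^*)$ and $\Gamma(\omega,\tilde\omega)x(a^\circ)$, which sum to one. Since $\ln\rho\le0$, it shows that $J$ does not increase for any $y$. So we may take $x=a^*$.

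The row $y=a^*$ of $k_{a^*}$ has sum $\lambda_1$, equal to $e^{\theta R_\theta}$ for $\theta>0$ and to $e^{\theta P_\theta}$ for $\theta<0$. The other row has sum $e^{|\theta|L}\lambda_1$. The unique solution of Eq. (8) has $\lambda_1w=(1-q)/(1-d)$ at the signal that reports $a^*$, and $\lambda_1w=q/d$ at the other signal. It is nonnegative exactly when $q\ge0$.

The first of these values is the larger, and the distribution $k_{a^*}w$ gives it the most probability when $y=a^*$. Hence $\max_yJ=K-\ln\lambda_1$. Finally, $\lambda_-$ is attained at $x=y=a^\circ$. It equals $e^{\theta P_\theta}$ for $\theta>0$ and $e^{\theta R_\theta}$ for $\theta<0$. Theorem 1 now gives Eq. (12). ∎

For small $|\theta|$, the part of $[P_\theta,R_\theta]$ that cannot be pinned has length
$$\frac K{|\theta|}=\frac{\delta(1-\delta)L^2}{2(1-2\delta)^2}\,|\theta|+O(\theta^2).$$
This has the form of the risk premium in the linear contracts of Holmström and Milgrom [14]. For large $|\theta|$ we have $R_\theta-P_\theta\to-L$, and nothing can be pinned.

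The risk-neutral ZD equations involve the noise only through $\delta$, whereas Eq. (12) also involves the correlation. At fixed $\delta$, raising $r$ lowers $d$. The log-sum step with $\rho=1$ shows that this cannot raise $K$. For instance, take $L=G=0.5$, $\delta=0.14$ and $\theta=-1$. The range is about $[0.136,0.603]$ for independent errors and $[0.129,0.603]$ for $r=0.06$.

### An unknown risk attitude

The strategies above are tuned to $\theta_Y$, which X may not know. We again allow arbitrary $L,G$ and any correlation. A *finite automaton* is a strategy with finitely many internal states and time-independent, possibly random, rules for acting and changing state.

**Theorem 2.** *Let $P_E<v<R_E$. There are $V,\theta_0>0$ and a single strategy of X that pins Y at $v+V\theta_Y$ for every $\theta_Y\in[-\theta_0,\theta_0]$. In contrast, a finite automaton pins Y for at most finitely many $\theta_Y$ in any bounded interval.*

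*Proof.* For small $\eta$, let $w^\eta_a$ solve Eq. (4) at $\theta=\eta$. Then
$$\pi^\eta(\omega,\omega'|a,y)=\pi(\omega,\omega'|a,y)\,e^{\eta u_Y}w_a^\eta(\omega)$$
is another signal distribution. It equals $\pi\,(1+O(\eta))$, so its relative entropy with respect to $\pi$ is $O(\eta^2)$. Write $\mathbb E^\eta$ for expectations in the game with these signals, and $U_t=U_Y(t)$.

For small $\eta$, X's signal matrix in this game is still invertible. So he has a bounded estimate $\tilde u^\eta(a,\omega)$ of $u_Y$ that is unbiased at each action profile. For a target $v'$ near $v$, let him keep the account
$$A_t=\sum_{j\le t}\big(\tilde u^\eta(a_j,\omega_j)-v'\big).$$
Let $\sigma^{\eta,v'}$ cooperate exactly when the account is nonpositive. This is the feedback rule of Refs. [2,10], applied to an estimate.

Because $P_E<v<R_E$, the account drifts toward zero at a rate bounded below, and its increments are bounded. For small $c$ this gives
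$$\mathbb E^\eta[e^{c|A_{t+1}|}\mid\text{past}]\le(1-c')e^{c|A_t|}+M$$
with $c'>0$. Hence $\mathbb E^\eta e^{c|A_t|}\le M$, and $\mathbb E^\eta\max_{t\le n}|A_t|=O(\ln n)$.

Moreover, $U_t-v't-A_t$ is a martingale with bounded increments. The Cauchy–Schwarz inequality and Hoeffding's lemma give a constant $V$ such that
$$\mathbb E^\eta e^{\zeta(U_t-v't)}\le Me^{V\zeta^2t} \tag{13}$$
for all opponents and all small $|\zeta|$, $|\eta|$ and $|v'-v|$. Enlarge $V$ so that the relative entropy above is at most $V\eta^2$. Put $\Lambda(\theta)=v\theta+V\theta^2$. Choose $\theta_0$ so small that these estimates hold for $|\eta|\le\theta_0$, $|\zeta|\le2\theta_0$ and $v'=\Lambda'(\eta)$.

Player X now draws $\eta$ privately and uniformly from $[-\theta_0,\theta_0]$. He uses the switching strategy with
$$\sigma=\sigma^{\eta,\Lambda'(\eta)},\qquad\sigma_0=\sigma^{0,v},\qquad W_t=e^{t\Lambda(\eta)}\prod_{j\le t}w^\eta_{a_j}(\omega_j).$$
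Under $\sigma$, the density of the modified game with respect to the true one is $\rho_t=e^{\eta U_t-t\Lambda(\eta)}W_t$. For $|\theta|\le\theta_0$, Eq. (13) gives
$$\mathbb E_\sigma[e^{\theta U_t}W_t]=e^{t\Lambda(\eta)}\,\mathbb E^\eta e^{(\theta-\eta)U_t}\le Me^{t[\Lambda(\eta)+(\theta-\eta)\Lambda'(\eta)+V(\theta-\eta)^2]}=Me^{t\Lambda(\theta)}.$$
The case $\eta=0$ is the bound needed for $\sigma_0$. By Lemma 1, $Z(n)\le Mn\,e^{n\Lambda(\theta)}$.

For the lower bound, note that
$$\ln W_t+\eta A_t=(\ln\rho_t-V\eta^2t)-\eta\,(U_t-v't-A_t)$$
is a supermartingale with bounded increments in the modified game. Jensen's inequality, Eq. (10) and the bound on $\max|A_t|$ give
$$\mathbb E_\sigma[e^{\eta U_n}\varphi_n]=e^{n\Lambda(\eta)}\,\mathbb E^\eta\frac{\varphi_n}{W_n}\ge e^{n\Lambda(\eta)-M\sqrt n}.$$
With probability at least $c/n$ we have $|\eta-\theta|\le1/n$. On this event, replacing $\eta$ by $\theta$ in $e^{\eta U_n}$ and $e^{n\Lambda(\eta)}$ costs only a bounded factor. Thus $\ln Z(n)=n\Lambda(\theta)+O(\sqrt n)$, which proves the first claim for $\theta\neq0$. The case $\theta=0$ follows because the score is nondecreasing in $\theta$.

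Now let X use a finite automaton, and let Y always play the same pure action $y$. Consider the transition matrix of the automaton weighted by $e^{\theta u_Y}$. Each nonzero entry has the form $c_1e^{\theta u(y,g)}+c_2e^{\theta u(y,b)}$ with $c_1,c_2>0$. The limit of $Z(n)^{1/n}$ is the Perron root of one of its finitely many irreducible blocks, and each such root is real analytic in $\theta$.

As $\theta\to\infty$, these roots are of order $e^{\theta}$ for $y=C$ and of order $e^{\theta(1+G)}$ for $y=D$. A root of the first kind and a root of the second kind are therefore different analytic functions. They agree at only finitely many points of a bounded interval, and pinning requires such an agreement. ∎

## V. Extortion under Risk

Every nontrivial linear relation other than pinning Y can be written as
$$s_X=\chi s_Y+\gamma. \tag{14}$$
The strong and weak extortions of Ref. [3] have this form with $\chi>1$. We will use the condition
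$$|\tau r-\varepsilon^2|<\varepsilon(\tau+r)B,\qquad B=\frac12\Big[L+G-(\tau-r)\frac{|G-L|}{|1-4\varepsilon|}\Big]. \tag{15}$$
The last fraction is read as $0$ when $L=G$, and the condition fails when $L\ne G$ and $\varepsilon=1/4$. For independent errors it reduces to $|G-L|<(1-2\delta)(L+G)$. For any $L$ and $G$, it holds once $\varepsilon$ and $r/\varepsilon$ are small enough.

**Theorem 3.** *Let $(\theta_X,\theta_Y)\ne(0,0)$, and suppose that some strategy of X enforces Eq. (14).*

*(i) Both risk coefficients are nonzero, and $\chi=\theta_Y/\theta_X$.*

*(ii) If Eq. (15) holds, then $\chi<0$.*

We need two lemmas. The first says that Y always has leverage over X's score.

**Lemma 2.** *For each $\theta_X$ there is $c>0$ such that, for all large $n$ and every strategy of X, some two i.i.d. opponents give values of $s_X(n)$ that differ by at least $c$.*

*Proof.* For $\theta_X=0$, constant cooperation gives X at least $R_E$ and constant defection gives him at most $P_E$.

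Let $\theta=\theta_X\ne0$ and suppose the claim fails. Then along some sequence of horizons and strategies, $s_X$ tends to one value $v$ against all i.i.d. opponents. Theorem 1, applied to the payoff $u_X$, gives $\lambda_-\le e^{\theta v}\le\lambda_+$ for the kernel $k_a(y,\omega)=e^{\theta u(a,\omega)}\Pr(\omega|y)$.

The matrix $\Pr(\omega|y)$ is invertible. So each balanced weight has the form $e^{-\theta u(a,\omega)}\beta(a|\omega)$ for a conditional distribution $\beta$. The relative entropy of $\beta(\cdot|\omega)$ with respect to $x$ is nonnegative, so the upper bound implies
$$\theta v\le\theta\sum_{a,\omega}\Pr(\omega|y)\beta(a|\omega)u(a,\omega)\quad\text{for }y=C,D.$$
By Jensen's inequality, the lower bound implies, for some $x$,
$$\theta v\ge\theta\sum_{a,\omega}\Pr(\omega|y)x(a)u(a,\omega)\quad\text{for }y=C,D.$$
Since $u(D,\omega)>u(C,\omega)$, both sums are at least $R_E$ for $y=C$ and at most $P_E$ for $y=D$. For either sign of $\theta$ we obtain $R_E\le v\le P_E$, a contradiction. ∎

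For the second lemma, identify $g$ with $C$ and $b$ with $D$. Then $i=(a,\omega)$ is the action profile as X perceives it, and $j=(\omega',y)$ is the profile as Y perceives it. In the order $CC,CD,DC,DD$, the realized payoffs are
$$\mathbf u_X=(1,-L,1+G,0),\qquad\mathbf u_Y=(1,1+G,-L,0).$$
If Y tosses a fair coin, the law of $j$ given $i$ is $\Pi(i,j)$. It equals $\tau$, $\varepsilon$ or $r$ according as $i$ and $j$ differ in zero, one or two places.

**Lemma 3.** *Under Eq. (15) there is a vector $\hat{\mathbf u}$ with $\Pi\hat{\mathbf u}=\mathbf u_X$ and the following property. For every strictly increasing $\psi$, the covariance of $\psi(\mathbf u_Y)$ and $\hat{\mathbf u}$ is negative under each row of $\Pi$.*

*Proof.* Write a profile as $(i_1,i_2)$ with $C=1$ and $D=-1$. Then
$$4\,\mathbf u_X=(2+G-L)-(L+G)\,i_1+(2+L+G)\,i_2+(L-G)\,i_1i_2.$$
The matrix $\Pi$ multiplies $i_1$ and $i_2$ by $\tau-r$, and $i_1i_2$ by $1-4\varepsilon$. Dividing the nonzero coefficients of these terms by those factors gives $\hat{\mathbf u}$, with
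$$\hat u_{CC}-\hat u_{DD}=\frac1{\tau-r},\qquad \min\{\hat u_{DC}-\hat u_{CC},\ \hat u_{DD}-\hat u_{CD}\}=\frac B{\tau-r}>0.$$

Under a row $p$, the covariance is the sum over unordered pairs of $p_jp_{j'}(\psi_j-\psi_{j'})(\hat u_j-\hat u_{j'})$, where $\psi_j=\psi(\mathbf u_Y(j))$. Only the pair $\{CC,DD\}$ contributes positively. For each of the pairs $\{CD,DC\}$, $\{CC,DC\}$ and $\{CD,DD\}$, the values of $\psi$ differ by at least $\psi(1)-\psi(0)$. So the covariance is at most
$$\frac{\psi(1)-\psi(0)}{\tau-r}\Big[p_{CC}p_{DD}-p_{CD}p_{DC}-B\,(p_{CC}p_{DC}+p_{CD}p_{DD})\Big].$$
For every row the bracket equals $\pm(\tau r-\varepsilon^2)-B\varepsilon(\tau+r)$, which is negative. ∎

*Proof of Theorem 3(i).* Lemma 2 rules out $\chi=0$. For each large $n$, take the two opponents it provides. By Eq. (14), both players' scores differ between these opponents by amounts bounded away from zero.

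Let $i$ be a player with $\theta_i\ne0$ and let $j$ be the other player. Number the opponents so that $\theta_i(s_i^1-s_i^2)=2\kappa>0$. Let Y draw a lottery before the game, following the first strategy with probability $e^{-\kappa n}$ and the second otherwise. Then $\theta_is_i=\theta_is_i^1-\kappa+o(1)$, so $s_i$ is the midpoint of $s_i^1$ and $s_i^2$ up to $o(1)$. By Eq. (14), $s_j$ is likewise the midpoint of $s_j^1$ and $s_j^2$.

If $\theta_j=0$, then $s_j=s_j^2+o(1)$, which is impossible. So $\theta_j\neq0$ and
$$\theta_js_j=\max\{\theta_js_j^1-\kappa,\ \theta_js_j^2\}+o(1).$$
For the same reason the maximum must be the first entry. Hence $\theta_j(s_j^1-s_j^2)=2\kappa+o(1)$. Comparing the two players gives $\theta_X\chi=\theta_Y$. ∎

*Proof of Theorem 3(ii).* Suppose $\chi>0$. By part (i), $\theta_X$ and $\theta_Y$ have the same sign, and
$$\ln Z_X(n)-\ln Z_Y(n)=\theta_X\gamma n+o(n) \tag{16}$$
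uniformly over opponents. We show that the histories dominating $Z_X$ and those dominating $Z_Y$ must look alike to Y, and that this is incompatible with Lemma 3.

*Step 1: a lever at the end of the game.* Fix a small $\eta>0$ and let $\ell=\lceil\eta n\rceil$. In the *first phase*, of $n-\ell$ rounds, Y tosses a fair coin. Weighting X's first-phase histories by $e^{\theta_XU_X(n-\ell)}$ turns his continuation into a mixed strategy for the last $\ell$ rounds. Lemma 2 gives two i.i.d. continuations $y^+$ and $y^-$ for Y, whose values of $Z_X(n)$ satisfy $Z_X^-\le e^{-c\ell}Z_X^+$. By Eq. (16),
$$Z_Y^-\le e^{-c\ell+o(n)}Z_Y^+.$$
Let $P$ be the law of play when Y continues with $y^+$. Let $Q_X$ and $Q_Y$ be the normalized tilts of $P$ by $e^{\theta_XU_X(n)}$ and $e^{\theta_YU_Y(n)}$.

*Step 2: both tilts allow the same view of Y.* Consider the first-phase types of the profiles perceived by Y and by X. There are polynomially many pairs of types, so some pair $(\mu,\nu_X)$ defines an event $E_X$ with $Q_X(E_X)\ge e^{-o(n)}$.

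Let $E\supseteq E_X$ be the event that Y's type is $\mu$. Player Y observes whether $E$ occurs, so she can continue with $y^+$ on $E$ and with $y^-$ otherwise. Against this opponent,
$$Z_X\ge Q_X(E)Z_X^+,\qquad Z_Y\le Q_Y(E)Z_Y^++Z_Y^-.$$
Equation (16) and Step 1 then force $Q_Y(E)\ge e^{-o(n)}$. Hence some pair $(\mu,\nu_Y)$, with the same $\mu$, defines an event $E_Y$ with $Q_Y(E_Y)\ge e^{-o(n)}$.

Y's first-phase payoff is the same on $E_X$ and $E_Y$. Therefore
$$e^{-o(n)}\le\frac{Q_X(E_X)\,Q_Y(E_Y)}{Q_X(E_Y)\,Q_Y(E_X)}=\exp\big[\theta_X(n-\ell)(\nu_X-\nu_Y)\cdot\mathbf u_X+O(\ell)\big].$$
With $M$ independent of $\eta$, this gives
$$\theta_X(\nu_X-\nu_Y)\cdot\mathbf u_X\ge-M\eta-o(1). \tag{17}$$

*Step 3: the noise gives the opposite sign.* Under $P$, Y ignores her signals. So, given X's entire private history, her perceived profiles are independent across rounds, with laws $\Pi(i_t,\cdot)$ in the first phase. The same holds under $Q_X$, whose density depends only on X's history. Under $Q_Y$ they are again conditionally independent, with laws
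$$\Pi'(i,j)\propto\Pi(i,j)\,e^{\theta_Y\mathbf u_Y(j)}.$$
By Hoeffding's inequality, any fixed deviation of Y's type from its conditional mean is exponentially unlikely. Since $Q_X(E_X)$ and $Q_Y(E_Y)$ are at least $e^{-o(n)}$,
$$\mu=\nu_X\Pi+o(1)=\nu_Y\Pi'+o(1).$$
Using $\mathbf u_X=\Pi\hat{\mathbf u}$, we obtain
$$\theta_Y(\nu_X-\nu_Y)\cdot\mathbf u_X=\theta_Y\,\nu_Y(\Pi'-\Pi)\hat{\mathbf u}+o(1)=\sum_i\nu_Y(i)\,\frac{\operatorname{Cov}_i\big(\theta_Ye^{\theta_Y\mathbf u_Y},\hat{\mathbf u}\big)}{\mathbb E_i\,e^{\theta_Y\mathbf u_Y}}+o(1),$$
where the subscript $i$ refers to row $i$ of $\Pi$.

The function $\theta_Ye^{\theta_Yu}$ is strictly increasing in $u$. By Lemma 3 the right side is at most $-c+o(1)$, with $c$ independent of $\eta$. Since $\theta_X$ and $\theta_Y$ have the same sign, this contradicts Eq. (17) for small $\eta$. ∎

Part (i) excludes extortion by a risk-neutral player against a risk-sensitive one, and between two players with the same nonzero risk coefficient. It does so without Eq. (15). The one remaining factor $\theta_Y/\theta_X$ is the ratio familiar from efficient risk sharing [15].

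Part (ii) is an effect of the noise. Without errors, let $\chi=\theta_Y/\theta_X>1$ and $0\le l\le1$. Let X cooperate exactly when the running sum of $(u_X-l)-\chi(u_Y-l)$ is positive, as in Ref. [10]. The summand is nonpositive when he cooperates and nonnegative when he defects, so the sum stays bounded. This enforces $s_X-l=\chi(s_Y-l)$. Thus extortion survives risk sensitivity alone at this factor, and survives small noise alone in its weak form [3]. Under Eq. (15) it cannot survive both.

## VI. Conclusion and Discussion

Pinning and extortion come from the same determinant when players are risk neutral, but risk sensitivity separates them. Pinning survives for mild risk attitudes. Its range is given exactly by Eq. (9), it can depend on the correlation between the errors, and it does not require knowledge of the opponent's risk coefficient. Extortion is confined to a single factor, and under Eq. (15) it is impossible with any amount of memory.

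These results take $n\to\infty$ at fixed risk coefficients. In that limit exponentially rare histories affect the scores, and both the switching strategies and the lottery in Theorem 3 use this fact. Theorem 3 also concerns exact linear relations only. It does not say that X cannot induce cooperation or come out ahead by other means.

Two cases of the classification remain open, both with $\chi=\theta_Y/\theta_X$. One is a positive slope when Eq. (15) fails. The other is a negative slope between a risk-averse and a risk-seeking player.
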